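# THE SMALLEST CONDITIONAL COVERAGE ERROR OF PREDICTION INTERVALS FOR SOME NONLINEAR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabaila and Syuhada (2010) seek prediction limits and intervals whose coverage probability, conditional on the last state of a Markov process, equals the nominal value. They reach an error of $O(n^{-3/2})$ and find the expected length to order $n^{-1}$. We show how far this can be improved. Firstly, exact coverage can be impossible. For first-order exponential and smooth transition autoregressions with Gaussian errors and unknown shape parameters, no one-step-ahead limit or interval with finite endpoints is exact given a nonzero last observation, even on a small open set of parameter values. Secondly, we give a regular analytic autoregression with two parameters in which every prediction set of bounded expected length has maximum coverage error at least $e^{-Cn}$, again given a nonzero last observation. Thirdly, this exponent has the right order. For regular analytic Markov models satisfying geometric ergodicity and exponential moment conditions, an error of $O(e^{-cn})$ is attainable on compact parameter sets, with no change in the expected length to order $n^{-1}$.

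## 1. INTRODUCTION

Consider a stationary time series $\{Y_t\}$ whose law is indexed by $\theta\in\mathbb R^d$ and for which $Y^{(t)}=(Y_{t-p+1},\ldots,Y_t)$ is Markov. We observe $Y_1,\ldots,Y_n$ and wish to predict $Y_{n+k}$. Fix $\alpha\in(0,1)$ and a value $y$ of $Y^{(n)}$. We write $P^*_\theta$ and $E^*_\theta$ for probability and expectation conditional on $Y^{(n)}=y$, defined by the usual ratio of densities. A prediction set $S$ is a jointly measurable, possibly randomized, subset of $\mathbb R$ computed from the data. Its length $|S|$ is its Lebesgue measure, and its coverage error is
$$\big|P^*_\theta(Y_{n+k}\in S)-(1-\alpha)\big|.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $y$, but not on $n$ or $S$.

Let $F(\cdot\,;\theta)$ and $f(\cdot\,;\theta)$ be the conditional distribution function and density of $Y_{n+k}$. Let $[\ell_\alpha(\theta),u_\alpha(\theta)]$ have conditional probability $1-\alpha$ and equal density at its endpoints. Substituting an estimator for $\theta$ gives a coverage error of $O(n^{-1})$. Kabaila and Syuhada (2010), building on Barndorff-Nielsen and Cox (1994) and Vidoni (2004), correct the endpoints so that the error is $O(n^{-3/2})$. They show that, whatever the conditional bias of the efficient estimator used, the conditional expected length is then
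$$L_n(\theta)=u_\alpha-\ell_\alpha-\frac1{2n}\left(\frac{f'(u_\alpha)}{f(u_\alpha)}\nabla u_\alpha^T\mathcal I^{-1}\nabla u_\alpha-\frac{f'(\ell_\alpha)}{f(\ell_\alpha)}\nabla \ell_\alpha^T\mathcal I^{-1}\nabla \ell_\alpha\right)\tag{1}$$
to order $n^{-1}$. Here $\mathcal I=\mathcal I(\theta)$ is the information per observation.

The aim that these authors set out is a coverage error of zero. The calibration of Beran (1990) gives $O(n^{-2})$, and bootstrap iteration in the manner of Hall and Martin (1988) gains further powers of $n$. Tian, Nordman and Meeker (2022) review methods of prediction. Recent conformal methods, such as those of He and Yang (2026), have conditional coverage that approaches the nominal value as $n\to\infty$. These results leave open whether the aim can be reached in a regular parametric model and, if not, how closely it can be approached.

In Section 2 we show that it cannot be reached for three standard nonlinear autoregressions. In Section 3 we prove our main result, a lower bound of $e^{-Cn}$ for prediction sets of bounded expected length in a rational autoregression. In Section 4 we show that, under analyticity, ergodicity and moment conditions, an error of $O(e^{-cn})$ is compatible with the length (1). The two bounds apply to a common example.

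The closest negative results known to us are those of Vovk (2012) and Lei and Wasserman (2014), who show that distribution-free conditional coverage forces infinite expected length. We borrow their idea of changing the model only near the conditioning point. No such change is available in a small regular parametric family, so we reach one by analytic continuation in $\theta$. Linnik (1968) uses this kind of continuation to study similar tests. Gleser and Hwang (1987) also obtain infinite expected length in parametric models, but for confidence sets that must be valid near a point of non-identifiability. The positive result draws on Nacu and Peres (2005), as explained in Section 4.

We use two standard facts.

**Fact A.** For $V\ge1$, let $\mathcal B_V$ be the space of complex measurable functions with finite norm $\|g\|=\sup|g|/V$. Call a bounded operator $Q$ on $\mathcal B_V$ *ergodic* if $Q1=1$ and $\|Q^j-1\pi\|\le C\rho^j$ for some $\rho<1$ and some functional $\pi$. Here $1\pi$ maps $g$ to the constant $\pi g$. The transition operator of an irreducible aperiodic chain is ergodic if $QV\le\lambda V+C1_A$, with $\lambda<1$ and $A$ a small set (Meyn and Tweedie, 1993, Theorem 16.0.1). If $Q$ is ergodic then so are all $Q'$ near $Q$ with $Q'1=1$, with common constants (Kato, 1966, Chapter IV, Section 3). Solving $\pi'Q'=\pi'$ gives
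$$\pi'=\pi\{\mathrm{Id}-(Q'-Q)\Gamma\}^{-1},\qquad \Gamma=\sum_{j\ge0}(Q^j-1\pi).\tag{2}$$

**Fact B.** Let $D\subset\mathbb C^d$ be open and connected, $D'\subset D$ compact, and $U$ a non-empty open subset of $D\cap\mathbb R^d$. There is an $\omega>0$ such that every holomorphic $g$ with $|g|\le1$ on $D$ and $|g|\le\delta$ on $U$ satisfies $|g|\le\delta^\omega$ on $D'$. If $D'$ is a sufficiently small polydisc about a point of $U$, we may take $\omega=8/9$. To see this, apply the two-constants theorem (Ransford, 1995, Section 4.3) to a slit disc, one variable at a time. Then apply the three-circles theorem along a chain of balls.

## 2. NON-EXISTENCE OF EXACT PREDICTION LIMITS AND INTERVALS FOR SOME STANDARD MODELS

In this section and the next, $p=k=1$, $n\ge2$, $y\ne0$ and
$$Y_t=m(Y_{t-1})+v_\theta(Y_{t-1})+\varepsilon_t,\tag{3}$$
where the $\varepsilon_t$ are independent $N(0,1)$, with density $\varphi$. The function $m$ is known and measurable, and $|m(x)|\le\rho_0|x|+C$ for some $\rho_0<1$. For example, $m(x)=\rho_0x$ gives a Gaussian AR(1) process when $v_\theta=0$. We consider
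$$\text{(a) } v_\theta(x)=\beta xe^{-\gamma x^2},\qquad \text{(b) } v_\theta(x)=\beta e^{-\gamma(x-x_0)^2},\qquad \text{(c) } v_\theta(x)=\frac{\beta}{1+e^{-\gamma(x-x_0)}},$$
with $\beta,x_0\in\mathbb R$ and $\gamma>0$ unknown. These are first-order cases of the exponential autoregression of Haggan and Ozaki (1981) and the two smooth transition autoregressions of Teräsvirta (1994). Near each real parameter value, $\theta\mapsto v_\theta$ is holomorphic in the supremum norm.

Take $V(x)=1+|x|$. For a bounded complex function $v$, define
$$Q_vg(x)=\int\varphi\big(z-m(x)-v(x)\big)g(z)\,dz .$$
This operator depends holomorphically on $v$, and $Q_v1=1$. By Fact A it is ergodic for real $v$, and hence for all $v$ near a real one. Its invariant functional has an integrable density $\pi_v$, being a norm limit of functionals with densities. By (2), $\pi_v$ is holomorphic in $v$. Choose $\epsilon_0\in(0,1/2]$ so that Fact A, with $Q=Q_0$, applies whenever $\|v\|_\infty<2\epsilon_0$.

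Given a prediction set $S$, put $y_n=y$ and
$$\chi(y_1,\ldots,y_{n-1},z)=P(z\in S\mid y_1,\ldots,y_n)-(1-\alpha).$$
For complex $b$, define
$$\mathcal E[v,b]=\int\pi_v(y_1)\prod_{t=2}^n\varphi\big(y_t-m(y_{t-1})-v(y_{t-1})\big)\,\varphi\big(z-m(y)-b\big)\,\chi\;dy_1\cdots dy_{n-1}\,dz,\tag{4}$$
and let $\mathcal E(\theta)=\mathcal E[v_\theta,v_\theta(y)]$. For real $\theta$, $|\mathcal E(\theta)|$ is the coverage error multiplied by $\pi_{v_\theta}(y)\in(0,1)$.

Now $\int|\varphi(z-b)|\,dz=e^{(\mathrm{Im}\,b)^2/2}$. Hence $\mathcal E(\theta)$ is holomorphic, and locally bounded by $e^{Cn}$, on a complex neighbourhood of the parameter space that does not depend on $n$. For real $v$,
$$\mathcal E[v,b]=\pi_v(y)\int\bar\chi_v(z)\,\varphi\big(z-m(y)-b\big)\,dz,\qquad \bar\chi_v(z)=P^*_v(z\in S)-(1-\alpha),\tag{5}$$
where $P_v^*$ refers to (3) with $v$ in place of $v_\theta$.

Suppose that the coverage error vanishes on a non-empty open set. Then $\mathcal E(\theta)=0$ on the whole parameter space. We find a real function $v$ and, for each $b$ in some interval, functions $v_j$ such that
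$$\|v_j\|_\infty\le\epsilon_0,\qquad \mathcal E[v_j,b]=0,\qquad v_j^{\,i}\to v^i\ \text{ weak* in }L^\infty\text{ for every integer }i\ge1 .$$

In case (a), fix a small real $\beta$. Then $\|v_\theta\|_\infty\le\epsilon_0$ on the half-plane $\mathrm{Re}\,\gamma>1/2$, so $\mathcal E$ is holomorphic there and vanishes. Take $\gamma=1+2\pi\mathrm i j/y^2$, which gives $v_j(y)=b=\beta ye^{-y^2}$. By the Riemann–Lebesgue lemma, the convergence holds with $v=0$.

In case (b), take $\beta=b$ small, $x_0=y$, $\gamma=j$ and $v=0$.

In case (c), take $\beta=\epsilon_0$, $\gamma=j$ and $x_0=y-w/j$, for any real $w$. Then $b=\epsilon_0/(1+e^{-w})$ and $v(x)=\epsilon_01\{x>y\}$.

We next show that $\mathcal E[v_j,b]\to\mathcal E[v,b]$, with $n$ fixed. Replacing $\pi_{v_j}$ by $\pi_0Q_{v_j}^l$ changes (4) by $O(\rho^l)$, uniformly in $j$, and the same is true for $v$. It is therefore enough to prove convergence after this replacement, when (4) is an integral over $y_{1-l},\ldots,y_{n-1},z$.

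Expand each transition density in powers of $v_j$. The resulting series converges uniformly in $j$, since $\sum_i(\|\varphi^{(i)}\|_1+\|\varphi^{(i)}\|_\infty)/i!<\infty$. Each term is the integral of a product $\prod_tv_j(y_t)^{i_t}$ against a fixed integrable function. Such an integral converges to the corresponding one for $v$, because finite sums of products of functions of one variable are dense in $L^1$. This proves the claim.

Thus $\mathcal E[v,b]=0$ for an interval of values of $b$. By (5) and the completeness of the normal location family,
$$P_v^*(z\in S)=1-\alpha\quad\text{for almost every }z .$$
So $E_v^*|S\cap[-w,w]|/(2w)=1-\alpha$ for every $w>0$. If $|S|$ were almost surely finite, this ratio would tend to zero as $w\to\infty$. If $S$ is given by an upper limit, the display forces that limit to be $\pm\infty$ almost surely. All the conditional laws of the data have positive densities, and so have the same null sets. We have proved the following.

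**Theorem 1.** *Consider (3) in case (a), (b) or (c), with $n\ge2$ and $y\ne0$. Suppose that a one-step-ahead prediction set has conditional coverage probability exactly $1-\alpha$ on a non-empty open set of parameter values. Then, for every $\theta$, it has infinite length with positive conditional probability. An upper prediction limit with this coverage property is almost surely $\pm\infty$.*

It follows that no limit or interval with finite endpoints is exact throughout any larger model, such as one in which the linear coefficients and the error variance are also unknown.

## 3. LOWER BOUND FOR THE CONDITIONAL COVERAGE ERROR

We now take $\theta=(\beta,\gamma)\in\mathbb R\times(0,\infty)$ and
$$v_\theta=\beta r_\gamma-\kappa\beta^2r_1,\qquad r_\gamma(x)=\frac{x}{\gamma^2+x^2},\tag{6}$$
where $\kappa\in\{0,1\}$ is known. The function $v_\theta$ vanishes when $\beta=0$. For $\kappa=1$ it also vanishes at $\theta=(1,1)$, which is a regular point of the model. This is the reason for including the second term.

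Let $\delta$ be the supremum of the coverage error of $S$ over a fixed non-empty open set $U$. We bound $\delta$ from below by moving $\gamma$ to within $O(n^{-1})$ of $\mathrm iy$. There $r_\gamma$ has a peak at $y$ that is too narrow for the data to detect.

*The effect of a narrow peak.* Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$. We first show that
$$\big|\mathcal E[v,b]-\mathcal E[0,b]\big|\le Cn^{1/2}\|v\|_2\quad\text{if }\ \|v\|_\infty\le\epsilon_0,\ \ n\|v\|_2^2\le1,\ \ |b|\le1 .\tag{7}$$
We have $|(Q_v-Q_0)g|\le C|v|V\|g\|$. The density $\pi_0$ is at most 1 and has a finite second moment. Hence (2) gives
$$\|\pi_v-\pi_0\|_1\le C\int\pi_0|v|V\le C\|v\|_2 .$$

Under the model with $v=0$, the factors $t=2,\ldots,n-1$ of (4) contribute the complex likelihood ratio
$$\Lambda=\prod_{t=2}^{n-1}\exp\big\{\varepsilon_tv(Y_{t-1})-v(Y_{t-1})^2/2\big\},$$
which has mean 1. For complex $w$,
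$$|e^{\varepsilon w-w^2/2}|^2\varphi(\varepsilon)=e^{|w|^2}\varphi(\varepsilon-2\,\mathrm{Re}\,w).$$
So $E(|\Lambda|^2\mid Y_1)$ is the expectation of $\prod_{t=1}^{n-2}e^{|v(Y_t)|^2}$ under another Markov chain, whose transition densities are at most 1. Since $e^{|v|^2}\le1+2|v|^2$,
$$E(|\Lambda|^2\mid Y_1)\le(1+2|v(Y_1)|^2)(1+2\|v\|_2^2)^n .$$
Consequently $E(|\Lambda|\mid Y_1)\le C$ and $E|\Lambda-1|^2=E|\Lambda|^2-1\le Cn\|v\|_2^2$.

The factor $t=n$ of (4) is bounded. It differs from its value at $v=0$ by at most $C|v(Y_{n-1})|$, and $E|v(Y_{n-1})|\le\|v\|_2$. The integral over $z$ is bounded. Replacing $\pi_v$, $\Lambda$ and the factor $t=n$ in turn by their values at $v=0$ proves (7).

*Continuation to the peak.* Apply Fact B to $e^{-Cn}\mathcal E(\theta)$, on a neighbourhood of a segment joining a point of $U$ to $(0,1)$. For some $\epsilon_1\in(0,\epsilon_0/2]$,
$$|\mathcal E(\beta,\gamma)|\le e^{Cn}\delta^c\quad\text{for complex }\beta,\gamma\text{ with }|\beta|\le\epsilon_1,\ |\gamma-1|\le\epsilon_1 .\tag{8}$$

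Let $0<\tau\le1/(4n)$ and fix a complex $\beta$ with $|\beta|\le\epsilon_1\tau$. From
$$r_\gamma(x)=\frac12\left(\frac1{x+\mathrm i\gamma}+\frac1{x-\mathrm i\gamma}\right)$$
we get $\|r_\gamma\|_\infty\le1/\tau$ and $\|r_\gamma\|_2\le(\pi/\tau)^{1/2}$ on the half-plane $\mathrm{Re}\,\gamma>\tau$. On this half-plane, therefore, $\|v_\theta\|_\infty\le\epsilon_0$ and $\|v_\theta\|_2\le2\tau^{1/2}$. So $\mathcal E(\beta,\cdot)$ is holomorphic there and, by (7), bounded by a constant that does not depend on $n$ or $\tau$.

The map $\zeta=(\gamma-1)/(\gamma+1-2\tau)$ takes the half-plane onto the unit disc, and (8) applies when $|\zeta|\le\epsilon_1/4$. The point $\gamma_*=2\tau+\mathrm iy$ has an image $\zeta_*$ with
$$|\zeta_*|^2=1-\frac{4\tau(1-\tau)}{1+y^2}\ge\frac9{16}.$$
The exponent $\omega=\log|\zeta_*|/\log(\epsilon_1/4)$ thus lies between $c\tau$ and $C\tau$. Since $n\tau\le1$, the three-circles theorem gives
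$$|\mathcal E(\beta,\gamma_*)|\le C(e^{Cn}\delta^c)^\omega\le C\delta^{c\tau}.\tag{9}$$

Because $y\neq0$, we have $r_{\gamma_*}(y)=1/(4\mathrm i\tau)+O(1)$. Given a real $b$ with $|b|\le\epsilon_1/4$, choose $\beta=4\mathrm i\tau b$. Then $v_\theta(y)=b+O(\tau)$ at $\theta=(\beta,\gamma_*)$. The function $\mathcal E[0,\cdot]$ has derivative bounded by $C$ on the unit disc. Combining (5), (7) and (9), we obtain
$$\left|\int\bar\chi_0(z)\,\varphi\big(z-m(y)-b\big)\,dz\right|\le C\big\{(n\tau)^{1/2}+\delta^{c\tau}\big\},\qquad|b|\le\epsilon_1/4 .\tag{10}$$

*The role of the length.* Let $E_0^*$ refer to $v=0$, and suppose that $E_0^*|S\cap[0,\infty)|\le L$. For $A=[0,(L+1)/(1-\alpha)]$ we then have $\int_A\bar\chi_0\le-1$.

By completeness and the Hahn–Banach theorem, the normal densities in (10) span a dense subspace of $L^1$. Choose a finite linear combination of them within $1/2$ of $1_A$ in $L^1$. This choice does not involve $n$ or $S$. As $|\bar\chi_0|\le1$, (10) yields
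$$\tfrac12\le C_1\big\{(n\tau)^{1/2}+\delta^{c\tau}\big\}$$
for a constant $C_1\ge1$. Taking $\tau=1/(16C_1^2n)$ gives $\delta^{c\tau}\ge1/(4C_1)$. This is the required bound.

**Theorem 2.** *Consider (3) and (6), with $y\ne0$. Fix a non-empty open set $U$ of parameter values and $L<\infty$. There is a constant $C$ such that, for every $n\ge2$ and every prediction set with $E_0^*|S|\le L$,*
$$\sup_{\theta\in U}\big|P^*_\theta(Y_{n+1}\in S)-(1-\alpha)\big|\ge e^{-Cn}.$$
*The same bound holds for every upper prediction limit whose positive part has $E_0^*$-expectation at most $L$.*

The length is restricted under only one distribution. For $\kappa=1$, this is the distribution at the regular point $(1,1)$, and $U$ may be any neighbourhood of that point. Putting $\delta=0$ in (10) and letting $\tau\to0$ shows that Theorem 1 also holds for the family (6).

## 4. RESULTS FOR FURTHER IMPROVED PREDICTION LIMITS AND INTERVALS

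We return to general $p$ and $k$, and construct an interval with error $O(e^{-cn})$ and length (1). Let the parameter space $\Omega$ be compact and convex, and let $K$ be a compact subset of its interior. Write $p_\theta(z|x)>0$ for the density of $Y_{t+1}$ given $Y^{(t)}=x$. Write $Q_\theta$ and $\pi_\theta$ for the transition operator and stationary law of $Y^{(t)}$. Let $q_\theta(x)$ be the density of $Y^{(t+p)}$ at $y$ given $Y^{(t)}=x$, and put $Z_t=(Y^{(t-1)},Y_t)$. We make four assumptions.

**(C1)** The function $\log p_\theta(z|x)$ is holomorphic in $\theta$ on a fixed convex complex neighbourhood of $\Omega$. There its gradient $s(\theta;x,z)$ satisfies $|s|\le M(x,z)$, where $M\ge1$.

**(C2)** For each $\theta_0\in\Omega$ there are a function $V\ge1$ and an $a>0$ such that $Q_{\theta_0}$ is ergodic on $\mathcal B_V$, $|q_\theta|\le CV$ for complex $\theta$ near $\theta_0$, and
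$$E_{\theta_0}\big(e^{aM(Z_{t+1})}V(Y^{(t+1)})\,\big|\,Y^{(t)}=x\big)\le CV(x).$$

**(C3)** Distinct points of $\Omega$ give distinct laws, and $\mathcal I(\theta)$ is nonsingular on $\Omega$.

**(C4)** The functions $F(z;\theta)$, $\ell_\alpha(\theta)$ and $u_\alpha(\theta)$ are real-analytic, jointly in their arguments, for $z\in\mathbb R$ and $\theta$ near $\Omega$. Also $f>0$.

Examples are given at the end of the section. For a function $h$, let $\bar h$ be the average of $h(Z_t)$ over $p<t\le n-p$. Let $\widehat\Theta$ maximize the corresponding average of $\log p_\theta$ over $\Omega$. Leaving out the last $p$ observations simplifies the conditioning and does not affect (1).

The plan is to show that the coverage probability of the improved interval is exponentially close to a bounded holomorphic function. We then cancel its error by means of a bounded, almost unbiased estimator. Throughout, $n$ is sufficiently large.

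*Moments at complex parameter values.* Fix $\theta_0\in\Omega$ and put $\varrho=|\theta-\theta_0|$. Suppose that the complex functions $h_t$ satisfy $E_{\theta_0}h_t(Z_t)=0$ and $|h_t|\le\tau M$. We show, by the spectral method of Nagaev (1957), that for small $\tau$ and $\varrho$ the following expectation extends holomorphically in $\theta$ and satisfies
$$\Big|E_\theta^*\exp\sum_{p<t\le n-p}h_t(Z_t)\Big|\le C\exp\{Cn\tau(\tau+\varrho)\}.\tag{11}$$

Let $Q_{\theta,h}$ be the transition operator with $e^hp_\theta$ in place of $p_\theta$. Since $|\log(p_\theta/p_{\theta_0})|\le\varrho M$, (C2) makes it a bounded holomorphic function of $(\theta,h)$. Also $Q_\theta1=1$, by continuation from real $\theta$. Fact A now extends $\pi_\theta$ holomorphically. With compactness, it also shows that the constants may be taken independent of $\theta_0$. The expectation in (11) equals
$$\pi_\theta Q_{\theta,h_{p+1}}\cdots Q_{\theta,h_{n-p}}q_\theta\big/\pi_\theta q_\theta,$$
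and the denominator is bounded away from zero.

Write $\pi=\pi_{\theta_0}$, $g^\circ=g-\pi g$ and $\|g^\circ\|_\circ=\sum_{j\ge0}\|Q_{\theta_0}^jg^\circ\|$. This is an equivalent norm on the kernel of $\pi$, in which $Q_{\theta_0}$ is a strict contraction. For $Q=Q_{\theta,h_t}$ and small $\tau+\varrho$, there is a $\rho_1<1$ such that
$$|\pi Q1|\le1+C\tau(\tau+\varrho),\qquad\|(Q1)^\circ\|_\circ\le C\tau,$$
$$|\pi Qg^\circ|\le C(\tau+\varrho)\|g^\circ\|_\circ,\qquad\|(Qg^\circ)^\circ\|_\circ\le\rho_1\|g^\circ\|_\circ .$$
The first two bounds use $Q_\theta1=1$, and the first also uses $E_{\theta_0}h_t=0$.

For a large constant $C_2$, define $\|g\|_*=|\pi g|+C_2(\tau+\varrho)\|g^\circ\|_\circ$. The four bounds give $\|Qg\|_*\le\{1+C\tau(\tau+\varrho)\}\|g\|_*$. Since $\|q_\theta\|_*\le C$ and $|\pi_\theta g|\le C\|g\|_*$, (11) follows. Replacing $q_\theta$ by 1 proves it for $E_\theta$ as well.

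We draw two bounds from (11). Let $\epsilon>0$, and let the $h_t$ be real and centred under $\theta_0$, with $|h_t|\le M$. For real $\theta$ near $\theta_0$, Markov's inequality gives
$$P_\theta^*\Big(\sum h_t(Z_t)>n\epsilon\Big)\le Ce^{-cn},\tag{12}$$
and likewise for $P_\theta$. The neighbourhood and the constants depend on $\epsilon$, but not on the $h_t$.

Next, for centred $h^1,\ldots,h^j$ bounded by $M$, complex $\theta$ near $\theta_0$ and $1\le j\le cn$,
$$\big|E_\theta^*(\bar h^1\cdots\bar h^j)\big|\le\big\{C\big(\varrho+\sqrt{j/n}\big)\big\}^j.\tag{13}$$
To see this, take $h_t=\sum_iw_ih^i$ and $\tau=(j/n)/(\varrho+\sqrt{j/n})$, so that $n\tau(\tau+\varrho)\le j$. Then apply Cauchy's inequality on $|w_i|=\tau/j$ to the coefficient of $w_1\cdots w_j$.

*The estimator.* Let $\theta_0$ be interior to $\Omega$. Let $\mathcal A_r$ be the Banach algebra of power series $g=\sum_\nu g_\nu(\theta-\theta_0)^\nu$ with norm $\|g\|_r=\sum_\nu|g_\nu|r^{|\nu|}$. For small $r$, regard
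$$\mu=E_{\theta_0}s(\cdot\,;Z_t)\quad\text{and}\quad\Delta=\bar s-\mu$$
as elements of $\mathcal A_r^d$. Cauchy's inequalities on the polydisc of radius $2r$ give $\Delta=\sum_l\bar h^l\,e_l$. Here the $h^l$ are real, centred and bounded by $M$, and the $e_l$ are non-random with $\sum_l\|e_l\|_r<\infty$. By (13) and Minkowski's inequality, for real $\theta$ near $\theta_0$ and $1\le j\le cn$,
$$E_\theta^*\|\Delta\|_r^{2j}\le\big\{C\big(\varrho+\sqrt{j/n}\big)\big\}^{2j}.\tag{14}$$

For $\epsilon>0$, let $\mathcal G$ be the event that $\|\Delta\|_r\le\epsilon$ and $|\widehat\Theta-\theta_0|\le\epsilon$. For real $\theta$ near $\theta_0$, its complement has probability $O(e^{-cn})$ under both $P_\theta^*$ and $P_\theta$. For $\Delta$, this follows from (14) with $j$ a small multiple of $n$. For $\widehat\Theta$, (C3) bounds $E_{\theta_0}\log(p_\vartheta/p_{\theta_0})$ above by a negative constant on $\{\vartheta\in\Omega:|\vartheta-\theta_0|\ge\epsilon\}$. The average log likelihood has Lipschitz constant $\bar M$. So it suffices to apply (12), after centring and scaling, to $M$ and to the log likelihood ratios at a finite net of points.

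Now $\mu(\theta_0)=0$ and $\nabla\mu(\theta_0)=-\mathcal I(\theta_0)$. By the holomorphic implicit function theorem, for small $\Delta$ the function $\mu+\Delta$ has a unique zero $\zeta(\Delta)$ near $\theta_0$, and $\zeta$ is holomorphic. For small $\epsilon$, we have $\widehat\Theta=\zeta(\Delta)$ on $\mathcal G$.

*The improved interval.* We first supply remainder bounds for the expansions of Kabaila and Syuhada (2010). Taking $\theta_0=\theta$, we have on $\mathcal G$
$$\widehat\Theta-\theta=\mathcal I^{-1}\bar s+\mathcal I^{-1}(\nabla\bar s+\mathcal I)\mathcal I^{-1}\bar s+\tfrac12\mathcal I^{-1}\nabla^2\mu[\mathcal I^{-1}\bar s,\mathcal I^{-1}\bar s]+O(\|\Delta\|_r^3),$$
with every function evaluated at $\theta$. Let $h,h'$ be coordinates of $s$ or of $\nabla s+\mathcal I$, and let $A_h$ be the transition operator with $hp_\theta$ in place of $p_\theta$. Dropping the subscript $\theta$, for $t<t'$,
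$$E^*h(Z_t)=\frac{\pi A_hQ^{n-p-t}q}{\pi q},\qquad E^*h(Z_t)h'(Z_{t'})=\frac{\pi A_hQ^{t'-t-1}A_{h'}Q^{n-p-t'}q}{\pi q}.$$
The first formula also applies to $hh'$. Substitute $Q^j=1\pi+(Q^j-1\pi)$, use $\pi A_h1=0$, and sum. This shows that $E^*\bar h$ and $E^*\bar h\bar h'$ are each $n^{-1}$ times a coefficient, plus $O(n^{-2})$. The coefficients are geometrically convergent series of holomorphic functions, and so are analytic near $\Omega$. When $h$ and $h'$ are both scores, $A_{h'}1=0$ and the second coefficient is an entry of $\mathcal I$.

Using (14), we conclude that for some function $b(\theta)$ analytic near $\Omega$,
$$E_\theta^*(\widehat\Theta-\theta)=\frac{b(\theta)}n+O(n^{-3/2}),\qquad E_\theta^*(\widehat\Theta-\theta)(\widehat\Theta-\theta)^T=\frac{\mathcal I^{-1}}n+O(n^{-3/2}),$$
and $E_\theta^*|\widehat\Theta-\theta|^3=O(n^{-3/2})$. These bounds are uniform on compact subsets of the interior of $\Omega$.

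Put $G(\vartheta;\theta)=F(u_\alpha(\vartheta);\theta)-F(\ell_\alpha(\vartheta);\theta)$ and
$$d_\alpha(\theta)=-\frac{b^T\nabla G+\frac12\operatorname{tr}(\mathcal I^{-1}\nabla^2G)}{2nf(u_\alpha(\theta);\theta)},$$
where the derivatives are in $\vartheta$, at $\vartheta=\theta$. The improved interval is
$$I^+=\big[\ell_\alpha(\widehat\Theta)-d_\alpha(\widehat\Theta),\ u_\alpha(\widehat\Theta)+d_\alpha(\widehat\Theta)\big].$$
Let $H_n(\theta)$ be its conditional coverage probability. With the moment bounds above, the second-order Taylor expansions of Kabaila and Syuhada (2010, Section 4) give, with the same uniformity,
$$H_n(\theta)=1-\alpha+O(n^{-3/2}),\qquad E_\theta^*|I^+|=L_n(\theta)+O(n^{-3/2}).\tag{15}$$

*A holomorphic approximation to the coverage probability.* Fix $\theta_0\in K$. We have $H_n(\theta)=E^*_\theta G^+(\widehat\Theta;\theta)$, where $G^+$ is $G$ with the corrected endpoints. Choose $\epsilon$ so that $G^+(\zeta(\Delta);\theta)$ is holomorphic and bounded, uniformly in $n$, for $\|\Delta\|_r<2\epsilon$ and $\theta$ near $\theta_0$. Expand it as $\sum_jG_j(\Delta;\theta)$, with $G_j$ homogeneous of degree $j$ in $\Delta$. Cauchy's inequality gives $|G_j|\le C\{\|\Delta\|_r/(2\epsilon)\}^j$. By polarization, the associated symmetric multilinear form has norm at most $C^{j+1}$. Define
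$$\widetilde H_n(\theta)=\sum_{j\le c_0n}E_\theta^*G_j(\Delta;\theta).$$

Substitute $\Delta=\sum_l\bar h^le_l$ and use (13). If $c_0$ and $\varrho$ are small enough, the $j$th term is holomorphic in $\theta$ and bounded by $C2^{-j}$. Thus $\widetilde H_n$ is holomorphic and uniformly bounded on a polydisc that does not depend on $n$. It is real for real $\theta$.

On $\mathcal G$, the omitted terms of the series sum to $O(2^{-c_0n})$. The complement of $\mathcal G$ contributes $O(e^{-cn})$ to $H_n$. By (14) and the Cauchy–Schwarz inequality, it also contributes $O(e^{-cn})$ to $\widetilde H_n$. Hence, for real $\theta$ near $\theta_0$ and all small $r$,
$$H_n(\theta)-\widetilde H_n(\theta)=O(e^{-cn}),\qquad\|\widetilde H_n-(1-\alpha)\|_r=O(n^{-4/3}).\tag{16}$$
The second bound follows from the first, (15), Fact B with $\omega=8/9$ and Cauchy's inequalities.

*A bounded estimator with exponentially small bias.* Nacu and Peres (2005, Theorem 2) consider a coin whose unknown success probability lies in a closed subinterval of $(0,1)$. They show that any analytic function of this probability, with values in $(0,1)$, can be simulated from a number of independent tosses that has exponential tails. We need a counterpart for Markov data and a vector parameter, which we prove by a martingale argument.

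Let $n_1=\lfloor n/3\rfloor$, $\sigma>0$ and $r$ be small. We show that, for each $g\in\mathcal A_r$ with real coefficients and $\|g\|_r\le1-\sigma$, there is a statistic $T=T(Y_1,\ldots,Y_{2n_1})\in[-1,1]$ such that
$$E_\theta\big|E_\theta(T\mid Y_1,\ldots,Y_{n_1})-g(\theta)\big|\le Ce^{-cn}\tag{17}$$
for real $\theta$ near $\theta_0$. Neither the neighbourhood nor the constants depend on $g$.

Translate so that $\theta_0=0$. Multiply the score $s(0;x,z)$ by the indicator that $M(x,z)$ and $V(x)$ are both below a large constant. By (C3), a linear transformation of the result is a bounded function $h$ with $E_0(hs^T)=\mathrm{Id}$. Define
$$\psi(\theta;x,z)=h(x,z)-\int h(x,z')p_\theta(z'|x)\,dz'.$$
By (C2), $\psi$ is holomorphic and uniformly bounded near $\theta=0$. Moreover $E_0\psi(0)=0$ and $E_0\nabla\psi(0)=-\mathrm{Id}$. For real $\theta$, the $\psi(\theta;Z_t)$ are martingale differences under $P_\theta$.

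Starting at time $n_1+1$, form $J=\lfloor n_1/B\rfloor$ consecutive blocks of a fixed length $B$. Let $\psi_j=(\psi_{j1},\ldots,\psi_{jd})\in\mathcal A_r^d$ be the average of $\psi$ over block $j$, and put
$$\epsilon_j=\max_i\|\psi_{ji}+\theta_i\|_r/r .$$
Then $\epsilon_j\le A$ for a constant $A\ge1$.

By Taylor expansion, $\epsilon_j$ is at most $Cr$, with $C$ free of $r$, plus the sum of the absolute block averages of $d+d^2$ bounded centred functions. These are the coordinates of $\psi(0)/r$ and $\nabla\psi(0)+\mathrm{Id}$. Take $Cr\le1/12$. Write each absolute value as a maximum over a sign, and apply (12) to each of the at most $2^{(d+d^2)n/B}$ choices of signs. The constants in (12) do not depend on $B$. For large $B$ and $\theta$ near 0, therefore,
$$P_\theta\Big(\sum_{j\le J}\epsilon_j>J/6\Big)\le Ce^{-cn}.\tag{18}$$

Any $R\in\mathcal A_r$ with $R(0)=0$ can be written as $\sum_i\theta_iD_iR$, with $\sum_i\|D_iR\|_r=\|R\|_r/r$, by assigning each monomial to the first variable that divides it. Start from $g_0=g$. Given $g_j$, put
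$$R_j=g_j-g_j(0),\qquad\sigma_j=1-\|g_j\|_r,\qquad w_j=\frac{\sigma_j}{\sigma_j+\|R_j\|_r},$$
and define
$$g_{j+1}=g_j+\frac{w_j}{2A}\sum_i\psi_{j+1,i}\,D_iR_j .$$
Equivalently,
$$g_{j+1}=g_j(0)+\Big(1-\frac{w_j}{2A}\Big)R_j+\frac{w_j}{2A}\sum_i(\psi_{j+1,i}+\theta_i)D_iR_j .$$
The last sum has norm at most $\epsilon_{j+1}\|R_j\|_r$. Put $\xi=(1-\epsilon_{j+1})/(2A)\in[-1/2,1/2]$. Since $w_j\|R_j\|_r=(1-w_j)\sigma_j$, we find that
$$\|R_{j+1}\|_r\le(1-\xi w_j)\|R_j\|_r,\qquad\sigma_{j+1}\ge\{1+\xi(1-w_j)\}\sigma_j>0 .$$
In particular, $\|g_j\|_r<1$ for all $j$ and all data.

Now $(1-\xi w_j)(1+\xi)\le1+\xi(1-w_j)$. So each step divides $\|R_j\|_r/\sigma_j$ by at least $1+\xi$. Also $\log(1+\xi)\ge(1/3-\epsilon_{j+1})/A$, as is seen by comparing the values at $\epsilon_{j+1}=0$ and the derivatives. Hence
$$\|R_J\|_r\le\sigma^{-1}\exp\Big\{-A^{-1}\sum_{j\le J}(1/3-\epsilon_j)\Big\}.$$
Since $\|R_J\|_r\le1$, (18) gives $E_\theta\|R_J\|_r\le Ce^{-cn}$.

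Take $T=g_J(0)$. Under $P_\theta$, the sequence $g_j(\theta)$ is a bounded martingale starting from $g(\theta)$, and $|g_J(\theta)-T|\le\|R_J\|_r$. This proves (17).

*The further improved interval.* Choose bounded intervals $J_0\subset J_1$ whose conditional probabilities $F_0(\theta)$ and $F_1(\theta)$ satisfy $F_0<1-\alpha<F_1$ on $\Omega$. Put $\eta=n^{-5/4}$ and
$$g^*=2\,\frac{1-\alpha-F_0+(\eta^{-1}-1)(1-\alpha-H_n)}{F_1-F_0}-1 .$$
Near each $\theta_0\in K$, replace $H_n$ by $\widetilde H_n$. By (16), the resulting function is within $O(e^{-cn})$ of $g^*$ for real $\theta$. It converges in $\mathcal A_r$ to $2(1-\alpha-F_0)/(F_1-F_0)-1$, whose norm is less than 1 for small $r$. So (17) applies to it. Cover $K$ by finitely many of the open neighbourhoods $U_i$ obtained in this way, with corresponding statistics $T_i$.

Choose $\epsilon$ so that every ball of radius $2\epsilon$ centred in $K$ lies in some $U_i$. Compute the estimator $\widehat\Theta$ from $Y_1,\ldots,Y_{n_1}$ alone. Select the first $U_i$ that contains the ball of radius $\epsilon$ about this estimate, or $U_1$ if there is none, and put $T=T_i$. The selected set contains $\theta$ with probability $1-O(e^{-cn})$. By (17), $E_\theta T=g^*(\theta)+O(e^{-cn})$ uniformly on $K$. Furthermore, by ergodicity,
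$$E_\theta^*T=\frac{E_\theta\big\{T\,(Q_\theta^{\,n-p-2n_1}q_\theta)(Y^{(2n_1)})\big\}}{\pi_\theta q_\theta}=E_\theta T+O(e^{-cn}).$$

Given the data, let $I^{++}$ be $I^+$, $J_1$ or $J_0$, with probabilities $1-\eta$, $\eta(1+T)/2$ and $\eta(1-T)/2$ respectively. Its conditional coverage probability is
$$(1-\eta)H_n+\eta\Big\{F_0+\frac{1+E^*_\theta T}2(F_1-F_0)\Big\}=1-\alpha+O(e^{-cn}).$$
All three intervals have bounded length, so $E^*_\theta|I^{++}|=E^*_\theta|I^+|+O(\eta)$.

For upper prediction limits, use the $1-\alpha$ quantile of $F$, which is analytic by (C4), and the correction in Kabaila and Syuhada (2010, Section 3). Take $J_0$ and $J_1$ to be half-lines. The argument is otherwise the same, and we have the following result.

**Theorem 3.** *Fix $y$ and assume (C1)–(C4). There are constants $c,C>0$ such that, for all large $n$ and all $\theta\in K$, the randomized interval $I^{++}$ satisfies*
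$$\big|P_\theta^*(Y_{n+k}\in I^{++})-(1-\alpha)\big|\le Ce^{-cn},\qquad\big|E_\theta^*|I^{++}|-L_n(\theta)\big|\le Cn^{-5/4}.$$
*There is also a randomized upper prediction limit with coverage error $O(e^{-cn})$ on $K$, whose conditional expectation is within $O(n^{-5/4})$ of that of the improved limit.*

We close with some particular cases, all with Gaussian errors and $k=1$, so that (C4) is immediate.

For ARCH($p$) processes with positive parameters and lag coefficients summing to less than 1, (C1) and (C2) hold with $M=C\{1+z^2/(1+|x|^2)\}$ and $V=1+|x|^2$.

For stationary AR($p$) processes they hold with $M=C(1+|x|^2+z^2)$ and $V=\exp(\lambda x^T\Sigma x)$. Here $\lambda$ is small and $\Phi^T\Sigma\Phi=\Sigma-\mathrm{Id}$, where $\Phi$ is the companion matrix at $\theta_0$. Indeed, for $a$ small compared with $\lambda$, the expectation in (C2) is at most $CV(x)e^{-\lambda|x|^2/4}$.

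For the models of Sections 2 and 3 they hold with $M=C(1+|z-m(x)|)$ and $V=1+|x|$.

Now take the family (6) with $\kappa=1$ and $\Omega=[3/4,2]\times[1/2,2]$. The poles and residues of $v_\theta$ determine $\theta$; when $\gamma=1$ this uses the monotonicity of $\beta-\beta^2$ on $[3/4,2]$. Also, $\partial v_\theta/\partial\gamma$ has double poles, whereas $\partial v_\theta/\partial\beta=r_\gamma-2\beta r_1$ is nonzero and has only simple poles. These two derivatives are therefore linearly independent, and (C3) holds. Since $v_{(1,1)}=0$, Theorems 2 and 3 both apply.

**Corollary.** *In this model, let $y\neq0$ and let $K$ be a compact neighbourhood of $(1,1)$ in the interior of $\Omega$. Consider the one-step-ahead prediction sets with $E_\theta^*|S|\le L_n(\theta)+n^{-6/5}$ on $K$. Let $\delta_n$ be the infimum, over these sets, of the maximum coverage error on $K$. Then, for all large $n$,*
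$$e^{-Cn}\le\delta_n\le e^{-cn}.$$
*The same is true if the bound on the expected length is replaced by any constant exceeding $u_\alpha-\ell_\alpha$.*

So the error $O(n^{-3/2})$ can be reduced to $e^{-cn}$ with no loss of asymptotic efficiency, and no faster order is possible in general under (C1)–(C4), even for much longer intervals. We have not matched the constants $c$ and $C$, and for models (a)–(c) we have proved non-existence but no lower rate. The negative results concern departures from $1-\alpha$ in either direction, so they do not exclude conservative intervals.
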